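# On Approximating Loop Cutsets in Multiply Connected Belief Networks: An Equivalence with Vertex Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far from optimal an efficiently computed loop cutset must be. It was shown in [Stillman, 1990] that the error cannot be bounded by a constant unless P = NP. We show that the attainable error is governed exactly, up to one constant factor, by the vertex cover problem: any $(2-\delta)$-approximation algorithm for vertex cover yields a randomized $(2-\Omega(\delta))$-approximation algorithm for loop cutsets, and conversely. We deduce a polynomial time algorithm with expected error at most $(1-\Omega(\sqrt{\log\log k/\log k}))\,k$, where $k$ is the size of a smallest loop cutset. The reduction and the algorithm extend to weighted networks and to weighted feedback vertex sets. We close with some open questions.

## 1 Introduction

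### 1.1 Background and Motivation

The method of *conditioning* [Pearl, 1988] evaluates a multiply connected belief network by fixing the values of enough variables to break all of its loops. The remaining singly connected network is solved once for each assignment to those variables. The cost is exponential in their number, so the quality of the algorithm that chooses them matters a great deal.

In [Stillman, 1990] it is shown that the greedy heuristic of [Suermondt and Cooper, 1988], and a refinement of it, can be very far from optimal. Theorem 4 of that paper states that no polynomial time algorithm stays within a constant difference of optimal unless P = NP. Our aim is to determine what difference can be guaranteed.

### 1.2 Loop Cutsets and Feedback Vertex Sets

A *network* is a directed acyclic graph with positive rational node weights $w$. A *loop* is a cycle of the underlying undirected graph. A *loop cutset* contains, for every loop, a node of that loop which does not have two parents along it. Unit weights give the minimum size problem. The logarithm of the number of values of each variable is the weight that measures the cost of conditioning.

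We write OPT for the minimum weight of a solution and put $k=\mathrm{OPT}/\min_v w(v)$. We write $n$ for the number of nodes that have children, and $d$ for the largest number of children of a node. The number of parents is not restricted.

A *feedback vertex set* (FVS) of an undirected graph is a set of vertices meeting every cycle. We use the splitting construction of [Bar-Yehuda et al., 1998]. Create a vertex $v^-$ for each node $v$. If $v$ has children, also create a *candidate* vertex $v^+$ of weight $w(v)$ and an edge $v^-v^+$. Each arc $u\to v$ becomes an edge $u^+v^-$. Give each $v^-$ a weight greater than twice the total weight of the candidates, and call the resulting simple graph $G=(V,E)$.

A set of nodes with children is a loop cutset exactly when its candidates form an FVS of $G$. Indeed, both conditions say that deleting the arcs leaving those nodes leaves a forest. We will use only the following property:

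> (∗) Every FVS of $G$ of weight at most $2\,\mathrm{OPT}$ consists of candidates. The $n$ candidates are pairwise nonadjacent and have degree at most $d+1$.

Any weighted FVS instance with $n$ vertices and maximum degree $d$ acquires property (∗) when each edge is subdivided by a sufficiently heavy vertex.

### 1.3 Hardness and Approximation Algorithms

Say that an algorithm has *margin* $\delta$ if it always returns a feasible solution, and the expected weight of that solution is at most $(2-\delta)\,\mathrm{OPT}$. Its expected difference from optimal is then at most $(1-\delta)\,\mathrm{OPT}$.

A factor of 4 for minimum size loop cutsets was obtained in [Bar-Yehuda et al., 1998]. The factor 2, or margin zero, is due to [Becker and Geiger, 1996] and [Bafna et al., 1999]. It was later obtained by the primal-dual method [Chudak et al., 1998] and by iterative rounding [Chandrasekaran et al., 2026]. The published refinements known to us have margins that are only inverse polynomial in the size or the degree of the graph.

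Lower bounds come from a standard reduction from vertex cover. A constant margin for vertex cover is hard under the Unique Games Conjecture [Khot and Regev, 2008], and a recent preprint proves that it is NP-hard [OpenAI, 2026]. Thus the best possible error for loop cutsets is $(1-o(1))\,\mathrm{OPT}$, and what remains is to find the margin.

For vertex cover itself, margin $\Omega(1/\sqrt{\log n})$ is achieved in [Karakostas, 2009], and margin $\Omega(\log\log d/\log d)$ in [Halperin, 2002]. We know of no earlier reduction that carries an arbitrary vertex cover algorithm over to loop cutsets or feedback vertex sets.

### 1.4 Results to be Discussed

Our main result, Theorem 1, is such a reduction. It makes one call to a vertex cover algorithm, on a graph with at most $\min\{n,2k\}$ vertices, and loses only an absolute constant factor in the margin. The two problems therefore have the same best margin up to a constant factor, whatever that margin turns out to be. This holds in polynomial time and in larger time bounds. Theorem 2 gives explicit margins for loop cutsets.

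Section 2 describes the algorithms, and Section 3 proves the theorems. None of the proofs depends on the hardness results above.

## 2 Loop Cutset Approximation Algorithms

We work with the graph $G$ of Section 1.2. Algorithm $B_1$ finds an FVS $F$ of weight at most $2\,\mathrm{OPT}$. If it comes close to that bound, then $F$ almost contains an optimal solution. Algorithm $B_2$ exploits this by returning a part of $F$ to the graph.

### 2.1 Finding an Initial Cutset

Algorithm $B_1$ is a local ratio algorithm in the style of [Bafna et al., 1999]. It is recursive, allows zero weights, and performs the first of the following steps that applies.

**Step 1** If the graph is empty, return $\emptyset$. If some vertex has degree at most 1, delete it and recurse.

**Step 2** If some vertex $v$ has weight zero, recurse on $G-v$. Add $v$ to the result only if this is necessary to obtain an FVS of $G$.

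**Step 3** Choose a function $\varphi$ by the first applicable rule below. Subtract from $w$ the largest multiple of $\varphi$ that leaves $w$ nonnegative, and recurse.

- **(a)** Suppose that, for some $u$, a component $T$ of $G-u$ is a tree with exactly two edges to $u$. Put $\varphi=1$ on $T\cup\{u\}$ and $\varphi=0$ elsewhere.
- **(b)** Suppose that, for some $u\ne v$, a component $T$ of $G-\{u,v\}$ is a tree with exactly two edges to each of $u$ and $v$. The vertices of $T$ of degree at least 3 in $G$ are its *branch vertices*. Put $\varphi=7$ on these, $\varphi=4$ on the rest of $T\cup\{u,v\}$, and $\varphi=0$ elsewhere.
- **(c)** Otherwise put $\varphi(v)=\deg(v)-\frac12$ for every $v$.

Each use of Step 3 creates a zero weight, so $B_1$ takes polynomial time. By induction, its output is an inclusion-minimal FVS.

### 2.2 Improving the Cutset

Algorithm $B_2$ receives the output $F$ of $B_1$ and a vertex cover algorithm with rational margin $\delta\in(0,1]$. We may assume $F\neq\emptyset$. By Lemma 1 below and (∗), $F$ is an independent set. Put

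$$W=w(F),\qquad N=V\setminus F,\qquad \eta=\delta/200,\qquad \theta=\tfrac12+\eta,\qquad \gamma=10^{-6}\eta .$$

An edge $e$ between $F$ and the forest $G[N]$ is a *port*. Its *owner* is its end $v(e)\in F$, and its *foot* is its end $b(e)\in N$. For $b,r$ in the same tree of $G[N]$, let $P(b,r)$ be the vertex set of the path between them, including its ends. We write $x(P)=\sum_{b\in P}x_b$ and $s_+=\max\{s,0\}$.

We use variables $x_v\in[0,1]$ for $v\in V$ and $y_e\in[0,1]$ for each port. We also use a symmetric matrix $A$ indexed by $F$, with unit diagonal and entries in $[-1,1]$. The $y_e$ describe an orientation of the remaining forest, as in the relaxations of [Chekuri and Madan, 2016] and [Chandrasekaran et al., 2023].

For distinct ports $e,f$ with feet in the same tree, put
$$P_{ef}=P(b(e),b(f)),\qquad \ell_{ef}=y_e+y_f+x(P_{ef}).$$
Let $Q$ be the polytope defined by

$$\sum_{v\in F}w(v)x_v\le(\tfrac12+\gamma)W,\qquad \sum_{b\in N}w(b)x_b\le\gamma W, \tag{1}$$

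$$\sum_{e:\,v(e)=v}y_e\le 1-x_v\qquad(v\in F), \tag{2}$$

$$\sum_{e}\bigl(1-x_{v(e)}-y_e-x(P(b(e),r))\bigr)_+\le1\qquad(r\in N), \tag{3}$$

$$x_u+x(P_{ef})\ge1\qquad\text{if } v(e)=v(f)=u, \tag{4}$$

$$\tfrac12(1+A_{uv})\le x_u+x_v-1+2\ell_{ef}\qquad\text{if } v(e)=u\ne v=v(f). \tag{5}$$

The sum in (3) is over the ports whose feet lie in the tree of $r$. All of these constraints can be separated in polynomial time.

Let $h$ be the convex function with $h(0)=0$ and $h'(s)=\min\{1,s_+/\eta\}$, and put
$$\Phi(x)=\sum_{v\in F}w(v)\,h(\theta-x_v).$$
Note that $0\le\Phi\le W$ on $Q$.

**Step 1 (Relax)** Find a rational point $(x,y,A)\in Q$ that minimizes the convex function
$$\Phi(x)+\frac{4W}{\eta}\bigl(-\lambda_{\min}(A)\bigr)_+$$
to within $\xi=\eta^3W/512$. The ellipsoid method, run in the affine hull of $Q$, does this in polynomial time [Grötschel et al., 1988]. If $Q$ is empty or $\lambda_{\min}(A)<-\eta/2$, return $F$. Otherwise take unit vectors $a_v$ with Gram matrix $(A+\eta I)/(1+\eta)$, and put
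$$S=\{v\in F:x_v<\theta\},\qquad \omega_v=w(v)\,h'(\theta-x_v).$$
Thus $0\le \omega_v\le w(v)$, and $\omega$ vanishes outside $S$.

**Step 2 (Cut the forest)** Root each tree of $G[N]$. Give each $b\in N$ the interval $(D_b-x_b,\,D_b]$, where $D_b=x(P(\text{root},b))$. Let $Z_0$ consist of the vertices whose intervals meet $\tau+\frac1{25}\mathbb Z$. For uniformly random $\tau\in[0,\frac1{25})$, each $b$ is included with probability at most $25x_b$. By (1), trying the polynomially many possible sets therefore gives one with
$$w(Z_0)\le25\gamma W.$$

The components of $G[N\setminus Z_0]$ are called *regions*. A port $e$ is *ordinary* if its owner is in $S$, its foot is in a region, and $y_e\le(1-x_{v(e)})/2$. A *conflict* is a pair $c=\{e,f\}$ of ordinary ports into the same region. Its *ends* are the two owners $u,v$, which are distinct by Lemma 2 below. Its *price* $m_c$ is the least weight of a vertex in $P_{ef}\cup\{u,v\}$, and we write $\ell_c=\ell_{ef}$.

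For $J\subseteq S$, let $C(J)$ be the set of conflicts with both ends in $J$, and let $m(J)$ be their total price.

**Step 3 (Call the vertex cover algorithm)** Put $\kappa=\eta/64$. Select each conflict $c$, with ends $u,v$, independently with probability
$$p_c=\frac{\kappa\,m_c}{\min\{w(u),w(v)\}}\le\kappa .$$
Let $H$ be the graph on $S$ that joins the ends of the selected conflicts. Run the vertex cover algorithm on $H$ with weights $\omega$, and let $J$ be the complement of the cover it returns.

**Step 4 (Thin)** Draw a standard Gaussian vector $g$. Put each $v\in J$ with $g\cdot a_v\ge1$ into $J'$ independently with probability $q=1/168$. The use of a Gaussian threshold follows [Karger et al., 1998] and [Halperin, 2002].

**Step 5 (Repair)** Form $Z_1$ by taking, for each $c\in C(J')$, a vertex that attains its price. Delete $(F\setminus J')\cup Z_0\cup Z_1$ from $G$, and contract each remaining component of $G[N]$ to a vertex. Form $Z_2$ by taking a lightest vertex of $J'$ from each cycle of the contracted graph. Return the lighter of $F$ and
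$$F'=(F\setminus J')\cup Z_0\cup Z_1\cup Z_2 .$$

As usual, we describe Gaussian samples and square roots as exact. Feasibility does not depend on their accuracy, and the estimates below have enough slack that polynomially many bits suffice.

## 3 Performance of the Approximation Algorithms

Put $n^*=\min\{n,2k\}$. We have the following theorems.

**Theorem 1** *Let $\delta\in(0,1]$ be rational.*

*(a) Suppose weighted vertex cover has an algorithm with margin $\delta$ on graphs with at most $n^*$ vertices and maximum degree at most $3d+3$. Then $B_1$ followed by $B_2$ finds a loop cutset with margin $10^{-10}\delta$. It calls the vertex cover algorithm at most once, and otherwise takes randomized polynomial time. For unit weights, an unweighted vertex cover algorithm suffices.*

*(b) Conversely, suppose loop cutsets can be found with margin $\delta$ in networks where at most $n$ nodes have children, and each node has at most two parents and $2d$ children. Then, with one call and polynomial overhead, vertex covers can be found with margin $\delta$ in graphs with $n$ vertices and maximum degree $d$.*

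**Theorem 2** *There is an absolute constant $c_0>0$ and a randomized polynomial time algorithm that finds a loop cutset whose expected weight differs from optimal by at most*
$$\left(1-c_0\max\left\{\sqrt{\frac{\log\log n^*}{\log n^*}},\ \frac{\log\log d}{\log d}\right\}\right)\mathrm{OPT}.$$
*Here values of $n^*$ or $d$ below 16 are read as 16.*

Part (b) of Theorem 1 is the standard reduction, and part (a) is the new direction. Since the proofs use only (∗), Theorem 1(a) and Theorem 2 also hold for weighted feedback vertex sets.

### 3.1 The Initial Cutset

The first lemma strengthens the factor 2 guarantee, in the spirit of the theorem of [Nemhauser and Trotter, 1975] for vertex cover. The count in case (c) refines those of [Becker and Geiger, 1996] and [Chudak et al., 1998].

**Lemma 1** *The output $F$ of $B_1$ satisfies, for every FVS $X$,*
$$w(F)+\tfrac1{11}\,w(X\setminus F)\le2w(X). \tag{6}$$

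**Proof:** Inequality (6) is linear in $w$ and is preserved by Steps 1 and 2. By induction, it suffices to prove it with $\varphi$ in place of $w$, for any minimal FVS $F$ of a graph of minimum degree at least 2.

By minimality, each $f\in F$ has a *private cycle* $C_f$ that meets $F$ only in $f$. We also use the fact that an induced tree $T$ with $e$ edges leaving it satisfies $\sum_{v\in T}(\deg(v)-2)=e-2$.

*Rule (a).* All vertices of $T$ have degree 2, so $T\cup\{u\}$ is a cycle, and it is the only cycle through any vertex of $T$. Hence $\varphi(F)=1\le\varphi(X)$, which gives (6).

*Rule (b).* Put $R=T\cup\{u,v\}$. There are one or two branch vertices. The tree $T$ together with its four boundary edges is a graph on $R$ with $|R|+1$ edges. It still contains a cycle after any one non-branch vertex is deleted. So either $\varphi(X)\ge8$, or $X\cap R$ is a single branch vertex.

We claim that either $|F\cap R|\le2$, or $F\cap R$ consists of three non-branch vertices. For $f\in F\cap T$, regard the set of boundary edges used by $C_f$ as a vector of even weight in $\mathrm{GF}(2)^4$.

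These vectors are linearly independent. Otherwise, some nonempty sum of the cycles $C_f$ would be an even subgraph with no boundary edge. Since $T$ is a tree, this subgraph would have no edge at any vertex of $T$. But it has two edges at each $f$ occurring in the sum.

It follows that $|F\cap T|\le3$. If $F$ contains one of $u,v$, the vectors avoid two coordinates, so $|F\cap T|\le1$. If it contains both, then $F\cap T=\emptyset$.

Finally, suppose $F$ contains a branch vertex $b$. Classify the boundary edges by the edge at $b$ through which they are reached from $b$. Since the minimum degree is at least 2, there are at least three nonempty classes. A cycle avoiding $b$ uses an even number of edges from each class. The vectors with $f\ne b$ therefore lie in a space of dimension at most 1, and $|F\cap T|\le2$. This proves the claim.

Consequently $\varphi(F)\le12$, unless $F\cap R$ consists of two branch vertices, in which case $\varphi(F)=14$. If $\varphi(X)\ge8$, then $\varphi(F)\le\frac74\varphi(X)$ and (6) follows. Otherwise $\varphi(X)=7$. Then either $\varphi(F)\le12$, or $\varphi(F)=14$ and $\varphi(X\setminus F)=0$. In both cases (6) holds.

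*Rule (c).* Put $r=|E|-|V|$. Since $G-X$ is a forest, $\sum_{v\in X}(\deg(v)-1)\ge r$, and so $\varphi(X)\ge r+|X|/2$. Also
$$\varphi(F)=2r+\tfrac32|F|-\sum_{v\notin F}(\deg(v)-2).$$
It therefore suffices to prove
$$\tfrac32|F|+\tfrac1{11}\varphi(X\setminus F)\le\sum_{v\notin F}(\deg(v)-2)+|X|. \tag{7}$$

Assign each $f\in F$ to the tree of $G-F$ that contains $C_f-f$. Consider a tree $T$ with $e$ edges leaving it. Suppose that $j$ vertices are assigned to it, of which $i$ lie outside $X$, and put $s=|X\cap T|$. We have $\varphi(X\cap T)\le e-2+\frac32s$. Hence (7) follows by summation once we show, for each tree, that
$$\tfrac j2+i\le\tfrac{10}{11}(e-2)+\tfrac{19}{22}s. \tag{8}$$

Certainly $e\ge\max\{2,2j\}$. Since rules (a) and (b) do not apply, $e\ge3$ when $j=1$, and $e\ge5$ when $j=2$. In particular $e-2\ge j$ in all cases, which proves (8) when $i=0$.

If $i>0$, then $s\ge1$, because $X$ meets every private cycle. The left side of (8) is at most $33j/22$. The right side is at least $39/22$ for $j=1$, at least $79/22$ for $j=2$, and at least $(40j-21)/22\ge33j/22$ for $j\ge3$. □

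### 3.2 The Improvement

We first record facts that hold whenever $B_2$ passes Step 1.

**Lemma 2** *No vertex of $S$ has two ports into the same region, and each region has at most four ordinary ports. For every point $(\tilde x,\tilde y,\tilde A)\in Q$, with corresponding values $\tilde\ell_c$, and every $I\subseteq S$,*
$$\sum_{c\in C(I)}m_c\tilde\ell_c\le3w(I)+6\gamma W. \tag{9}$$

**Proof:** Let $r$ be the top vertex of a region, and let $b$ be any vertex of that region. The intervals along $P(b,r)$ are consecutive and avoid $\tau+\frac1{25}\mathbb Z$, so $x(P(b,r))<\frac1{25}$. Two ports from one vertex of $S$ into the region would violate (4), since $\theta+\frac2{25}<1$.

Each ordinary port into the region contributes more than $(1-\theta)/2-\frac1{25}>\frac15$ to constraint (3) for $r$. So there are at most four such ports.

It follows that each port is in at most three conflicts, and each vertex of $N$ is on the paths of at most six. For a conflict $c=\{e,f\}$,
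$$m_c\tilde\ell_c\le w(v(e))\,\tilde y_e+w(v(f))\,\tilde y_f+\sum_{b\in P_{ef}}w(b)\,\tilde x_b .$$
Summing over $C(I)$ and applying (1) and (2) gives (9). □

**Lemma 3** *The set $F'$ is an FVS, and $w(F')\le W-\frac12w(J')+m(J')+25\gamma W$.*

**Proof:** The contracted graph of Step 5 is bipartite because $F$ is independent. It has no parallel edges, by Lemma 2.

Each contracted vertex is incident with at most one ordinary port. Two such ports would form a conflict in $C(J')$ whose ends and path all survive, contrary to the choice of $Z_1$. By (2), each vertex of $J'$ is incident with at most one surviving port that is not ordinary.

Direct the ordinary ports toward their owners, and the other ports away from their owners. Every outdegree is then at most 1, so each component has at most one cycle. Each cycle contains at least two vertices of $J'$, and hence $w(Z_2)\le\frac12w(J')$.

Deleting $Z_2$ leaves a forest, and it remains a forest when the contracted trees are expanded. The weight bound follows from $w(Z_1)\le m(J')$ and $w(Z_0)\le25\gamma W$. □

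For the rest of this subsection, assume that some FVS $X$ satisfies
$$w(X\cap F)\le(\tfrac12+\gamma)W,\qquad w(X\setminus F)\le\gamma W. \tag{10}$$
Let $x^*$ be the indicator vector of $X$.

**Lemma 4** *Under (10), $B_2$ passes Step 1, and*
$$m(S\setminus X)\le4W,\qquad \sum_{v\in S}\omega_v(\theta-x_v^*)\ge\tfrac58\eta W .$$

**Proof:** Root each tree of $G-X$. Put $y_e^*=1$ if $e$ is an edge of $G-X$ whose foot is the parent of its owner, and $y_e^*=0$ otherwise. Put $A^*_{uv}=(2x_u^*-1)(2x_v^*-1)$. This matrix is positive semidefinite. We check that $(x^*,y^*,A^*)\in Q$.

Constraints (1), (2) and (4) are immediate. A component of $G[N\setminus X]$ is a subtree of a rooted tree, so at most one edge joins it to a parent outside it. Thus at most one port into the component has its owner outside $X$ and $y^*_e=0$. This proves (3).

The same observation shows that $\ell^*_{ef}\ge1$ whenever both owners lie outside $X$. This proves (5) in that case. If exactly one owner is in $X$, then the left side of (5) and $x^*_u+x^*_v-1$ both equal 0. If both are in $X$, both equal 1.

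The objective of Step 1 is at most $W$ at this point. The computed point therefore has objective at most $W+\xi\le2W$, and so $\lambda_{\min}(A)\ge-\eta/2$. Applying (9) to the starred point gives $m(S\setminus X)\le3W+6\gamma W\le4W$.

For the last inequality, move from the computed point a fraction $s=\eta^2/16$ of the way to the starred point. The eigenvalue term is convex, nonnegative, and zero at the starred point, so it does not increase. Hence $\Phi$ decreases by at most $\xi$. Since $h'$ is $(1/\eta)$-Lipschitz,
$$\Phi(x)-\xi\le\Phi(x+s(x^*-x))\le\Phi(x)-s\sum_{v\in F}\omega_v(x^*_v-x_v)+\frac{s^2W}{2\eta}.$$
It follows that
$$\sum_{v\in F}\omega_v(x_v^*-x_v)\le\frac{\xi}{s}+\frac{sW}{2\eta}=\frac{\eta W}{16}.$$
For every real $t$ we have $t\,h'(t)\ge t-\eta/4$. Using (1), we obtain
$$\sum_{v\in S}\omega_v(\theta-x_v^*)\ge\sum_{v\in F}w(v)\Bigl(\theta-x_v-\frac\eta4\Bigr)-\frac{\eta W}{16}\ge\Bigl(\eta-\gamma-\frac\eta4-\frac\eta{16}\Bigr)W\ge\frac58\eta W.\quad\square$$

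The next lemma is the reason for sampling the conflicts. The sample is sparse enough that $X$ nearly covers it. It is also dense enough that no independent set of it contains conflicts of very large total price.

**Lemma 5** *Under (10), $\mathbb E\,w(J)\ge\eta W$ and $\mathbb E\,m(J)\le128W/\eta$.*

**Proof:** We can cover $H$ by taking $X\cap S$ together with the end of smaller weight $w$ of each selected conflict in $C(S\setminus X)$. By Lemma 4, the expected $\omega$-weight of this cover is at most
$$\sum_{v\in S}\omega_vx_v^*+\kappa\,m(S\setminus X)\le\sum_{v\in S}\omega_vx_v^*+\frac{\eta W}{16}.$$
Since $2-\delta\le1/\theta$ and $\theta<9/16$,
$$\mathbb E\,w(J)\ge\mathbb E\,\omega(J)\ge\frac1\theta\Bigl(\sum_{v\in S}\omega_v(\theta-x_v^*)-\frac{\eta W}{16}\Bigr)\ge\eta W .$$

For $I\subseteq S$, put $p(I)=\sum_{c\in C(I)}p_c$. The probability that $I$ is independent in $H$ is at most $e^{-p(I)}$. For $s>0$, let $S_s=\{v\in S:w(v)\ge s\}$, and let $M_s$ be the maximum of $p(I)$ over the subsets $I\subseteq S_s$ that are independent in $H$.

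The union bound gives $\Pr[M_s\ge t]\le2^{|S_s|}e^{-t}$. Hence $\mathbb E M_s\le|S_s|\ln2+1\le2|S_s|$ when $S_s$ is nonempty, and $M_s=0$ otherwise. Whichever independent set $J$ is returned, the definition of $p_c$ gives
$$\kappa\,m(J)=\int_0^\infty p(J\cap S_s)\,ds\le\int_0^\infty M_s\,ds .$$
The expectation of the right side is at most $2w(S)\le2W$. □

**Lemma 6** *Under (10), $\mathbb E\,w(F')\le(1-10^{-4}\eta)W$.*

**Proof:** Fix $J$. A standard Gaussian exceeds 1 with probability greater than $1/7$. So each $v\in J$ enters $J'$ with probability at least $q/7=24q^2$.

Let $c\in C(J)$ have ends $u,v$. Since $|a_u\cdot a_v-A_{uv}|\le\eta$ and $x_u,x_v<\theta$, constraint (5) gives
$$\sigma^2:=\tfrac14\|a_u+a_v\|^2\le3\eta+2\ell_c .$$
If both ends pass the Gaussian test, then $g\cdot(a_u+a_v)/2\ge1$. This event has probability at most $\min\{\sigma^2/2,\ e^{-1/(2\sigma^2)}\}$.

If $2\ell_c\ge3\eta$, the first bound is at most $2\ell_c$. Otherwise the second is at most $e^{-1/(12\eta)}$. This is at most $\eta^2/400$, because the inequality holds at $\eta=1/200$ and $\eta^{-2}e^{-1/(12\eta)}$ is increasing on $(0,1/200]$. Thus
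$$\Pr[c\in C(J')]\le q^2\bigl(2\ell_c+\eta^2/400\bigr).$$

We now sum over conflicts using (9), and average over $J$ using Lemma 5:
$$\mathbb E\Bigl[\tfrac12w(J')-m(J')\Bigr]\ge q^2\Bigl((12-6)\,\mathbb E\,w(J)-12\gamma W-\frac{\eta^2}{400}\,\mathbb E\,m(J)\Bigr)\ge5q^2\eta W .$$
Since $5q^2\eta-25\gamma>10^{-4}\eta$, the result follows from Lemma 3. □

### 3.3 The Equivalence

**Proof of Theorem 1:** (a) By Lemma 1, $W\le2\,\mathrm{OPT}$. By Lemma 3, the output is always an FVS of weight at most $W$. By (∗), it therefore corresponds to a loop cutset.

The graph $H$ has at most $|F|\le n^*$ vertices. Each of them owns at most $d+1$ ports, and each port is in at most three conflicts. So $H$ has maximum degree at most $3d+3$.

Put $\varepsilon=\gamma/11$, which exceeds $10^{-10}\delta$. If $W\le(2-\varepsilon)\mathrm{OPT}$, we are done. Otherwise let $X$ be optimal. Lemma 1 gives
$$w(X\setminus F)\le11\varepsilon\,\mathrm{OPT}\le\gamma W,$$
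and we also have $w(X\cap F)\le W/(2-\varepsilon)\le(\frac12+\gamma)W$. So (10) holds. By Lemma 6, the expected weight of the output is at most
$$2(1-10^{-4}\eta)\,\mathrm{OPT}\le(2-\varepsilon)\,\mathrm{OPT}.$$

For unit weights we have $\omega_v\in[0,1]$, and we modify Step 3. Retain each vertex $v$ of $H$ independently with probability $\omega_v$, and run the unweighted algorithm on the induced subgraph. Let $J$ be the set of retained vertices outside the cover it returns.

The expected number of retained vertices is $\omega(S)$. The expected size of a minimum cover of the subgraph is at most $\sum_v\omega_vx_v^*+\kappa\,m(S\setminus X)$. The set $J$ is still independent in $H$. Hence the proof of Lemma 5, and everything after it, applies unchanged.

(b) Given a graph, keep its vertices and their weights. Replace each edge $uv$ by two new nodes of unit weight, each a child of both $u$ and $v$. The new nodes have no children, so they can be discarded from any loop cutset.

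The loop through the two children of $uv$ forces a cutset to contain $u$ or $v$. Conversely, every loop passes through some new node and both of its parents. So a set of original vertices is a loop cutset exactly when it is a vertex cover. □

### 3.4 An Explicit Bound

The published vertex cover algorithms can be used in Theorem 1 as they stand. For Theorem 2 we need a slightly sharper form of the bound in [Karakostas, 2009]. We prove it here to keep the argument self-contained, and do not count it among our contributions.

The relaxation is essentially that of Karakostas, and the dependence on the degree is that of [Halperin, 2002]. The rounding adapts the chaining argument of [Arora et al., 2009], in the form based on Gaussian maxima that is presented in [Barak and Steurer, 2016].

We use two standard facts about a standard Gaussian vector $g$:

- An $L$-Lipschitz function of $g$ falls at least $t$ below its mean with probability at most $e^{-t^2/(2L^2)}$.
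- The maximum of $g\cdot p$ over at most $M$ vectors $p$ of length at most $L$ has mean at most $L\sqrt{2\ln M}$.

**Lemma 7** *Let $H$ have at most $\nu$ vertices and maximum degree at most $D$. Let $K\ge2$ be an integer with $8K^2\ln K\ge\ln M$, where $M=\min\{2\nu,(D+1)^K\}$. Then a weighted vertex cover of $H$ can be found with margin $1/(128K)$, in randomized time polynomial in the input size and $K$.*

**Proof:** Put $\beta=1/(256K)$. Minimize $\sum_i\omega_ix_i$ over $x_i\in[0,1]$ and unit vectors $a_i$, subject to two conditions:

- $\|a_i+a_j\|^2\le4(x_i+x_j-1)$ for every edge $ij$;
- the squared distances among the vectors $\pm a_i$ satisfy the triangle inequality.

A cover gives a solution with $a_i=2x_i-1$. Orthonormal vectors with $x_i=0.9$ give an interior point. So in polynomial time we can find a feasible solution whose value is at most $1+\beta/2$ times the minimum weight of a cover.

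Put every vertex with $x_i>\frac12+\beta$ in the cover. This covers all edges at vertices with $x_i<\frac12-\beta$. Let $H'$ be the subgraph induced by the vertices with $|x_i-\frac12|\le\beta$. Its edges satisfy $\|a_i+a_j\|^2\le8\beta$.

For $i\in H'$ and $0\le s\le K$, let $\Gamma_s(i)$ be the set of vectors $(-1)^ta_j$ such that $H'$ has a walk of length $t\le s$ from $i$ to $j$. Then $|\Gamma_s(i)|\le M$. By the triangle inequalities, each $p\in\Gamma_s(i)$ satisfies $\|p-a_i\|^2\le8\beta K<\frac1{16}$.

Draw a standard Gaussian vector $g$ and put
$$Y_i=\frac1{2K}\sum_{s=0}^{K-1}\Bigl(\max_{p\in\Gamma_s(i)}g\cdot p+\min_{p\in\Gamma_{s+1}(i)}g\cdot p\Bigr).$$
For an edge $ij$ of $H'$ we have $-\Gamma_s(j)\subseteq\Gamma_{s+1}(i)$. So the maximum over $\Gamma_s(j)$ plus the minimum over $\Gamma_{s+1}(i)$ is at most zero. The same holds with $i$ and $j$ exchanged, and summing gives $Y_i+Y_j\le0$. Thus $I=\{i:Y_i>0\}$ is independent. We complete the cover with the vertices of $H'$ outside $I$.

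It remains to bound $\Pr[i\in I]$. The function $R_i=Y_i-g\cdot a_i$ is $\frac14$-Lipschitz in $g$. Put $f_s=\mathbb E\max_{p\in\Gamma_s(i)}g\cdot(p-a_i)$, so that $f_0=0$. By the symmetry of $g$, the expected sum telescopes:
$$\mathbb ER_i=\frac1{2K}\sum_{s=0}^{K-1}(f_s-f_{s+1})=-\frac{f_K}{2K}\ge-\mu,\qquad\text{where }\mu=\frac{\sqrt{2\ln M}}{8K}.$$

Take $\sigma=\max\{2,2\mu\}$. Then $\Pr[R_i\le-\sigma]\le e^{-2\sigma^2}$. Since $\sigma\ge2$, we also have
$$\Pr[g\cdot a_i>\sigma]\ge\frac{\sigma}{\sigma^2+1}\cdot\frac{e^{-\sigma^2/2}}{\sqrt{2\pi}}\ge e^{-\sigma^2}+e^{-2\sigma^2}.$$
By the choice of $K$, $\sigma^2\le4+4\mu^2\le4+\ln K$. Therefore
$$\Pr[i\in I]\ge e^{-\sigma^2}\ge\frac1{64K}=4\beta .$$

Since $1-4\beta\le(\frac12-\beta)/(\frac12+\beta)$, every vertex of $H$ enters the cover with probability at most $x_i/(\frac12+\beta)$. The ratio is thus at most $(1+\beta/2)/(\frac12+\beta)\le2-2\beta$. □

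**Proof of Theorem 2:** Run $B_1$. Let $K$ be the least integer allowed by Lemma 7 for $\nu=|F|\le n^*$ and $D=3d+3$. Then
$$K=O\Bigl(\min\Bigl\{\sqrt{\log n^*/\log\log n^*},\ \log d/\log\log d\Bigr\}\Bigr).$$
Run $B_2$ with the algorithm of Lemma 7 and $\delta=1/(128K)$. The proof of Theorem 1(a) gives margin $10^{-10}/(128K)$. □

## 4 Conclusions and Future Work

We have shown that loop cutsets can be approximated as well as vertex covers, up to a constant factor in the margin, and no better. Any improved algorithm for vertex cover therefore improves the guarantee for loop cutsets. Any stronger lower bound against randomized algorithms for loop cutsets is also a lower bound for vertex cover.

The transfer is not confined to polynomial time. For example, for $r>1$, the unweighted vertex cover algorithm of [Manurangsi and Trevisan, 2018] has margin $\Omega(1/r)$ and takes time $\exp(\nu/2^{r^2})\nu^{O(1)}$ on $\nu$ vertices. By Theorem 1, minimum size loop cutsets can be approximated with margin $\Omega(1/r)$ in time $\exp(2k/2^{r^2})$ times a polynomial.

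Several questions remain. We have not determined the common margin of the two problems, and Theorem 2 bounds it from one side only. We do not know whether the reduction can be made deterministic, or whether it can preserve the margin up to a factor $1-o(1)$. Finally, our constants are far too small to matter in practice, and we have not implemented the algorithms. It would be of interest to learn whether the improvement step helps on networks that arise in applications.
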